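\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Real}{\mathbb R}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\centerline{\textsc{\large Two entropies characterize the max domain of attraction}}
\centerline{\textsc{\large for eventually monotone densities}}
\vspace{0.5in}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Let $M_n$ be the maximum of $n$ independent and identically distributed random variables whose density is positive and monotone near its right endpoint. We prove a converse to the entropy limit theorems for maxima. If the difference between the Shannon entropy of $M_n$ and its R\'enyi entropy of any one other order in $(0,\infty]$ has a finite limit, then the linearly normalized maxima converge to a max stable law, in total variation and in both entropies. The same holds for any two distinct positive orders $p\le 1\le q$, and for certain further pairs. Convergence of the varentropy of $M_n$ also forces attraction to a max stable law. These criteria involve no norming constants, and they are necessary whenever the quantities concerned are finite for the limit law and for some $M_n$. They fail for densities that are only within a constant factor of a monotone function.

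\vspace{0.2in}\noindent{\bf Keywords:} R\'enyi entropy, Varentropy, Max domain of attraction, Mercerian theorem.

\vspace{0.2in}\noindent{\bf MSC 2020 classification:} 60G70, 94A17, 26A12, 40E05.

\section{Introduction}
Let $X_1,X_2,\ldots$ be independent and identically distributed (iid) random variables (rvs) with distribution function (df) $F$, density $f$ and right endpoint $r(F)=\sup\{x:F(x)<1\}$. Put $M_n=\max(X_1,\ldots,X_n)$. The df $F$ is in the max domain of attraction of a nondegenerate df $G$, written $F\in\D(G)$, when
\begin{equation}\label{doa}
\lim_{n\to\infty}F^n(a_nx+b_n)=G(x)
\end{equation}
at the continuity points of $G$, for some $a_n>0$ and $b_n\in\Real$. Up to location and scale, $G$ is then one of the max stable laws
\[
G_\gamma(x)=\exp\{-(1+\gamma x)^{-1/\gamma}\},\qquad 1+\gamma x>0,\quad \gamma\in\Real.
\]
These are of Fr\'echet type for $\gamma>0$ and of Weibull type for $\gamma<0$, and $G_0(x)=\exp(-e^{-x})$ is the Gumbel law. We write $g_n$ for the density of $(M_n-b_n)/a_n$.

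For a rv $X$ with density $g$, the R\'enyi entropy of order $\beta$ (R\'enyi, 1961) is
\[
H_\beta(X)=\frac1{1-\beta}\log\int (g(x))^\beta\,dx,\qquad 0<\beta<\infty,\ \beta\ne1.
\]
The family is completed by the Shannon entropy $H_1(X)=-E\log g(X)$ and by $H_\infty(X)=-\log\operatorname{ess\,sup}g$. The varentropy is $V(X)=\Var\log g(X)$. We also use these symbols with a df or a density as argument. For $a>0$ and $b\in\Real$,
\begin{equation}\label{affine}
H_\beta(aX+b)=H_\beta(X)+\log a,\qquad V(aX+b)=V(X).
\end{equation}

Entropy versions of the central limit theorem are due to Linnik (1959) and Barron (1986), among others. For maxima, de Haan and Resnick (1982) studied convergence of $g_n$. Ravi and Saeb (2014) gave conditions for $H_1(g_n)\to H_1(G)$ when $f$ is nonincreasing. Saeb (2014) showed that $H_\beta(g_n)\to H_\beta(G)$ for $\beta>1$ when $f$ is eventually positive and decreasing and $\int f^\beta<\infty$. Later work treats relative R\'enyi entropy (Saeb, 2018), relative entropy to the Gumbel law by means of a score function (Johnson, 2020), and $k$th extremes (Saeb, 2024). All these results start from a df that is in a domain of attraction. In another direction, Baratpour et al.\ (2008) characterize a parent law by the exact R\'enyi entropies of its order statistics.

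This article asks whether entropy can \emph{establish} the limit theorem: does convergence of entropies imply (\ref{doa})? One entropy cannot do so, since by (\ref{affine}) the choice $a_n=\exp H_\beta(M_n)$ makes $H_\beta(g_n)$ vanish for every $F$ with $H_\beta(M_n)$ finite. We show that, for eventually monotone densities, two suitable entropies do. For example, convergence of the single numerical sequence $H_1(M_n)-H_2(M_n)$, to any finite limit, implies that $g_n$ converges to a max stable density for suitable $a_n,b_n$. Neither the norming constants nor a candidate limit law need be known. To our knowledge, no converse of this kind has been given before.

Analytically, this is a Mercerian theorem: regular variation is deduced from the convergence of a ratio of two transforms. The classical theorems of this type concern linear transforms (Drasin and Shea, 1976; Bingham et al., 1987, Chapter 5; Bingham and Inoue, 2000). Here the Laplace transform acts on two different powers of the unknown function, so the problem is nonlinear. The new ingredient is a comparison principle, Lemma \ref{compare}, which in the main case comes from infinite divisibility. We combine it with two known devices. These are P\'olya peaks (Drasin and Shea, 1972) and the comparison of a solution with its own dilates, as in the sliding method of Berestycki and Nirenberg (1991).

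Section 2 states the results and Section 3 proves them. Appendix A computes the entropies of the max stable laws, and Appendix B collects the standard facts that we use.

\section{Main Results}
We work under the following condition. It holds whenever $f$ is positive and monotone in a left neighbourhood of $r(F)$.
\begin{itemize}
\item[(M)] There is a positive monotone function $f_0$ on a left neighbourhood of $r(F)$ such that $f(x)/f_0(x)\to1$ as $x\uparrow r(F)$.
\end{itemize}
A pair of orders $0<p<q\le\infty$ is called \emph{admissible} if
\begin{itemize}
\item $f_0$ is nonincreasing, and either $p\le1$ or $(q-1)/(p-1)\in\{2,3,\ldots,\infty\}$; or
\item $f_0$ is nondecreasing, and either $q\ge1$ or $(1-p)/(1-q)\in\{2,3,\ldots\}$.
\end{itemize}
Thus all pairs with $p\le1\le q$, and all pairs with $q=\infty$, are admissible. In particular, the Shannon entropy may be paired with any other order.

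\begin{thm}\label{main}
Suppose that (M) holds and $(p,q)$ is admissible. The following are equivalent.
\begin{itemize}
\item[(a)] $H_p(M_n)$ and $H_q(M_n)$ are finite for large $n$, and $H_p(M_n)-H_q(M_n)$ has a finite limit.
\item[(b)] $F\in\D(G_\gamma)$ for some $\gamma$ with $H_p(G_\gamma)$ and $H_q(G_\gamma)$ finite, and $H_p(M_n)$ and $H_q(M_n)$ are finite for some $n$.
\item[(c)] There are $\gamma$, $a_n$ and $b_n$ such that $g_n\to G_\gamma'$ in $L^1(\Real)$ and locally uniformly on $\{x:1+\gamma x>0\}$, and
\[
\lim_{n\to\infty}H_\beta(g_n)=H_\beta(G_\gamma)\in\Real\qquad\text{for }\beta=p,q.
\]
\end{itemize}
In this case $\gamma=\lim_{n\to\infty}H_p(M_n)/\log n$, and $a_n\sim\exp\{H_p(M_n)-H_p(G_\gamma)\}$.
\end{thm}

The varentropy is finite for every max stable law, so it covers all domains of attraction at once.

\begin{thm}\label{var}
Suppose that (M) holds. Then $V(M_n)$ has a finite limit if and only if $F\in\D(G_\gamma)$ for some $\gamma\in\Real$ and $V(M_n)<\infty$ for some $n$. In this case the densities converge as in Theorem \ref{main}(c), and
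\[
\lim_{n\to\infty}V(M_n)=1-2(1+\gamma)+\frac{\pi^2}{6}(1+\gamma)^2.
\]
\end{thm}

The limit in (M) cannot be replaced by two-sided bounds, however tight, even if more orders are used.

\begin{thm}\label{sharp}
Let $B\subset(0,\infty]$ be finite and let $0<\epsilon<1$. There is a df $F$ on $(0,\infty)$ whose density satisfies $1-\epsilon\le f/(1-F)\le1+\epsilon$ there, such that $V(M_n)$ and all $H_\beta(M_n)$, $\beta\in B$, have finite limits, but $F$ is in no max domain of attraction.
\end{thm}

\begin{rem}
The implication (b)$\Rightarrow$(c) is of the same kind as the results of Ravi and Saeb (2014) and Saeb (2014), and is proved here for completeness. The main assertions are (a)$\Rightarrow$(b) and its counterpart in Theorem \ref{var}. We do not know whether (a)$\Rightarrow$(b) holds for pairs that are not admissible, such as $(2,5/2)$ with $f$ decreasing.
\end{rem}

\section{Proofs}
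Throughout, $T$ is a standard exponential rv. For a positive rv $Z$ put $\norm{Z}_c=(EZ^c)^{1/c}$ for real $c\ne0$, $\norm{Z}_0=\exp E\log Z$ and $\norm{Z}_\infty=\operatorname{ess\,sup}Z$. This quantity is nondecreasing in $c$. We write $A\asymp A'$ if $A/A'$ is bounded away from $0$ and $\infty$. Define
\[
R(x)=F^{\leftarrow}(e^{-x}),\qquad v(x)=f(R(x)),\qquad Z_n=e^{-(1-1/n)T}v(T/n).
\]
The rv $R(T/n)$ has df $F^n$, and the density $nF^{n-1}f$ takes the value $nZ_n$ at this point. Hence
\begin{equation}\label{HZ}
H_\beta(M_n)=-\log\norm{nZ_n}_{\beta-1},\qquad V(M_n)=\Var\log Z_n.
\end{equation}

Assume (M) until the proof of Theorem \ref{sharp}. Let $\sigma=1$ if $f_0$ is nonincreasing and $\sigma=-1$ if it is nondecreasing. If $f_0$ is constant, take a sign for which $(p,q)$ is admissible. When $q=\infty$, each of (a), (b), (c) makes $H_\infty(M_n)$ finite for some $n$. A nondecreasing $f_0$ is then bounded and may be replaced by a constant. So we may and do take $\sigma=1$ when $q=\infty$.

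For a small $\delta>0$, the function $U(x)=f_0(R(x))^\sigma$ is positive and nondecreasing on $(0,\delta]$, and
\[
\tfrac12\le v/U^\sigma\le2\ \text{ on }(0,\delta],\qquad v(x)/U(x)^\sigma\to1\ \text{ as }x\downarrow0.
\]
We treat Theorem \ref{main} (the entropy case) and Theorem \ref{var} (the varentropy case) together. In the entropy case put
\[
(s,t,\theta)=\begin{cases}(p-1,\ q-1,\ q/p),&\sigma=1,\\ (1-q,\ 1-p,\ p/q),&\sigma=-1.\end{cases}
\]
Then $s<t$ and $\theta\ne1$. For $q<\infty$, admissibility says that either $s\le0$, or $s>0$ and $t/s$ is an integer. In the varentropy case put $s=0$.

\begin{lem}\label{bound}
Suppose that $H_p(M_n)-H_q(M_n)$, respectively $V(M_n)$, is finite and bounded for large $n$. Then there are $K\ge1$ and $m>0$ such that
\begin{equation}\label{potter}
1+sm>0,\qquad 1\le\frac{U(y)}{U(x)}\le K\Big(\frac yx\Big)^m\quad\text{for }0<x\le y\le\delta.
\end{equation}
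\end{lem}

\begin{proof}
In this proof $n$ is large and $K$ denotes various constants.

In the entropy case, choose nonzero $c,d\in(p-1,q-1)$ of the same sign with $|c|<|d|$. Put $Y_n=Z_n^c$ and $W=U^{\sigma c}$. By (\ref{HZ}), $\norm{Y_n}_{d/c}\le K\,EY_n$. H\"older's inequality gives
\[
\tfrac12EY_n\le E[Y_n;\,Y_n\ge\tfrac12EY_n]\le\norm{Y_n}_{d/c}\Pr(Y_n\ge\tfrac12EY_n)^{1-c/d},
\]
so the last probability is bounded away from zero. Hence, for a fixed large $L$, there are $x_n\in[1/L,L]$ with $EY_n\le KW(x_n/n)$. On the other hand, $W$ is monotone. Restricting the expectation to $T\in[x/2,x]$ or $T\in[x,2x]$ gives $W(x/n)=O(EY_n)$ for each fixed $x>0$.

It follows that $W(4L/n)\le KW(L/n)$ if $\sigma c>0$, and $W(1/(4Ln))\le KW(1/(Ln))$ if $\sigma c<0$. In both cases, for some fixed $z>0$,
\begin{equation}\label{four}
U(4z/n)\le KU(z/n).
\end{equation}
In the varentropy case, write $2V(M_n)=E(\log Z_n-\log Z_n')^2$, where $Z_n'$ is built from an independent copy $T'$ of $T$. Restricting to $T\in[1/2,1]$ and $T'\in[4,5]$ gives (\ref{four}) with $z=1$.

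By monotonicity, (\ref{four}) gives $U(2x)\le KU(x)$ for small $x$. Iteration yields the second part of (\ref{potter}) for some $m$. This suffices if $s\ge0$.

Let $s<0$. The bounds above now give $EY_n\asymp W(1/n)$, that is, $\norm{Z_n}_c\asymp U(1/n)^\sigma$. Since $\sigma s\in\{p-1,q-1\}$ and the entropy difference is bounded, we also have $EZ_n^{\sigma s}\asymp U(1/n)^s$. Put $I(x)=\int_0^xU(y)^s\,dy$. Restricting to $T\le1$ gives $nI(1/n)\le KU(1/n)^s$. So there is $K_1>1$ with
\[
xU(x)^s\le I(x)\le K_1xU(x)^s,\qquad 0<x\le\delta.
\]
Thus $(\log I)'\ge1/(K_1x)$ almost everywhere, and $I(y)/I(x)\ge(y/x)^{1/K_1}$ for $x\le y$. Therefore $(U(y)/U(x))^s\ge K_1^{-1}(y/x)^{1/K_1-1}$. This is (\ref{potter}) with $m=(1-1/K_1)/|s|$.
\end{proof}

Given (\ref{potter}), let $\K$ be the set of right continuous $u:(0,\infty)\to(0,\infty)$ such that
\[
1\le u(y)/u(x)\le K(y/x)^m\qquad\text{for all }0<x\le y.
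\]
Convergence of monotone functions will mean convergence at the continuity points of the limit. Let $\Omega$ be the set of all $u\in\K$ that are limits of $U(x_k\,\cdot)/d_k$ for some $x_k\to0$ and $d_k>0$.

By Helly's theorem, $U(x_k\,\cdot)/U(x_k)$ has a subsequence converging to an element of $\Omega$ whenever $x_k\to0$. By a diagonal argument, the same is true of every sequence $u_k\in\Omega$ with $u_k(1)=1$. Also, $u\in\Omega$ implies $cu(h\,\cdot)\in\Omega$ for all $c,h>0$. For $u\in\K$ write
\[
Z[u]=e^{-T}u(T)^\sigma.
\]

\begin{lem}\label{cont}
Assume (\ref{potter}), and let $U(\cdot/n)/d_n\to u\in\K$ along a sequence of integers $n\to\infty$. Then the following hold along this sequence.
\begin{itemize}
\item[(i)] In the entropy case, if $\beta\in\{p,q\}$ and $H_\beta(M_{n_0})$ is finite for some $n_0$, then $\norm{Z_n}_{\beta-1}/d_n^\sigma\to\norm{Z[u]}_{\beta-1}\in(0,\infty)$.
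\item[(ii)] If $V(M_{n_0})<\infty$ for some $n_0$, then $V(M_n)\to\Var\log Z[u]$.
\end{itemize}
\end{lem}

\begin{proof}
Put $Y_n=Z_n/d_n^\sigma$ and $c=\beta-1$. Then $Y_n\to Z[u]$ almost surely. Also $d_n\asymp U(1/n)$, so $|\log d_n|=O(\log n)$.

Let $c\ne0,\infty$. On $\{T\le n\delta\}$, by (\ref{potter}), $Y_n^c$ is at most a constant times $e^{\max(-c,0)T}(1+T^{\sigma cm})$. This is integrable, because $c>-1$ and $\sigma cm\ge sm>-1$. Moreover, for $n\ge n_0$,
\[
E[Z_n^c;\,T>n\delta]=n\int_\delta^\infty e^{-(\beta n-c)x}v(x)^c\,dx\le\frac n{n_0}e^{-\beta(n-n_0)\delta}EZ_{n_0}^c,
\]
which is exponentially small. So dominated convergence gives (i).

For $c=0$ and for (ii), note that $|\log Y_n|=O(1+T+|\log T|)$ on $\{T\le n\delta\}$. On the complement, $|\log Y_n|\le T+O(\log n)+|\log v(T/n)|$, and
\[
E\big[|\log v(T/n)|^j;\,T>n\delta\big]\le\frac n{n_0}e^{-(n-n_0)\delta}E|\log v(T/n_0)|^j.
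\]
Use $j=1$ for $c=0$, and $j=1,2$ for (ii).

Finally let $c=\infty$, so that $\sigma=1$. Almost sure convergence gives $\liminf\norm{Y_n}_\infty\ge\norm{Z[u]}_\infty=\sup_xe^{-x}u(x)$. For the reverse inequality we split the range of $T$. On $\{T>n\delta\}$ we have $Z_n\le e^{-(n-n_0)\delta}\norm{Z_{n_0}}_\infty$ almost surely. On $\{L<T\le n\delta\}$ we have $Y_n=O(T^me^{-T/2})$, which is uniformly small for large $L$. Partition $(0,L]$ by finitely many continuity points $x_j$ of $u$, with mesh at most $\epsilon$. By monotonicity, $Y_n\le(1+o(1))e^\epsilon\max_je^{-x_j}u(x_j)$ on $\{T\le L\}$. Now let $\epsilon\to0$.
\end{proof}

The next lemma is a form of the classical local limit theorem; compare de Haan and Resnick (1982).

\begin{lem}\label{local}
$F\in\D(G_\gamma)$ if and only if $U$ is regularly varying at $0$ with index $\sigma(1+\gamma)$. In this case the densities converge as in Theorem \ref{main}(c), with $a_n=1/(nv(1/n))$ and $b_n=R(1/n)$.
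\end{lem}

\begin{proof}
By Theorem \ref{inverse}, (\ref{doa}) with $G=G_\gamma$ is equivalent to
\begin{equation}\label{quant}
\frac{R(y/n)-b_n}{a_n}\to G_\gamma^{\leftarrow}(e^{-y})=\int_y^1z^{-1-\gamma}\,dz,\qquad y>0.
\end{equation}
Also $R(x)-R(y)=\int_x^ye^{-z}\,dz/v(z)$ for $x,y\in(0,\delta]$. If (\ref{quant}) holds, the integrals of the monotone functions $U(z/n)^{-\sigma}/(na_n)$ over compact intervals converge to those of $z^{-1-\gamma}$. So these functions converge to $z^{-1-\gamma}$ locally uniformly, which gives the regular variation.

Conversely, regular variation and Theorem \ref{rv} give (\ref{quant}) locally uniformly in $y$, with the stated $a_n$ and $b_n$. The value of $g_n$ at the left side of (\ref{quant}) is $e^{-(1-1/n)y}v(y/n)/v(1/n)$. This tends locally uniformly to $y^{1+\gamma}e^{-y}=G_\gamma'(G_\gamma^\leftarrow(e^{-y}))$. Convergence in $L^1$ follows from Scheff\'e's lemma.
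\end{proof}

For $u\in\K$ define, in the entropy and varentropy cases respectively,
\[
J(u)=\log\norm{Z[u]}_{q-1}-\log\norm{Z[u]}_{p-1},\qquad J(u)=\Var\log Z[u].
\]
Call $u$ \emph{balanced} if $J(u(\cdot/\lambda))=J(u)$ for all $\lambda>0$. The powers $x^\kappa$, $0\le\kappa\le m$, are balanced. The following comparison principle is the main step.

\begin{lem}\label{compare}
Let $u\le w$ be balanced elements of $\K$.
\begin{itemize}
\item[(i)] If $u(1)=w(1)$ or $u(1-)=w(1-)$, then $J(w)\le J(u)$.
\item[(ii)] Suppose that $w=cu(h\,\cdot)$ for some $c,h>0$. Suppose also that there are balanced $u_k\le w_k$ in $\K$ with $J(u_k)=J(w_k)=J(u)$, such that $u_k\to u$, $w_k\to w$ and $w_k(1)/u_k(1)\to1$. Then $u(x)=w(x)$ for all small $x$ or for all large $x$.
\end{itemize}
\end{lem}

If $u$ is constant in (ii), then so is $w$, and convergence at $x=1$ gives $u=w$. So in proving (ii) we may assume that $u$ is not constant. We write $S(u)$ for the support in $(0,\infty)$ of the measure $du$.

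For real $c$ put $N_c(u;\lambda)=\norm{u(T/\lambda)}_c$. A change of variable gives, for finite $\beta\in\{p,q\}$,
\begin{equation}\label{ZN}
\norm{Z[u(\cdot/\lambda)]}_{\beta-1}=\norm{e^{-T}}_{\beta-1}\,N_{\sigma(\beta-1)}(u;\beta\lambda)^\sigma.
\end{equation}

\begin{proof}[\textbf{Proof of Lemma \ref{compare} for $q<\infty$.}]
By (\ref{ZN}), a balanced $u$ satisfies
\begin{equation}\label{bal}
N_t(u;\theta\lambda)=C(u)N_s(u;\lambda),\qquad\lambda>0,
\end{equation}
where $\log C(u)-J(u)$ depends only on $p$ and $q$. Let $\varphi_c(x)=(x^c-1)/c$ for $c\ne0$, and $\varphi_0=\log$. These functions are increasing, and for $c=s,t$,
\begin{equation}\label{lap}
\varphi_c(N_c(u;\lambda))=\lambda\int_0^\infty e^{-\lambda x}\varphi_c(u(x))\,dx.
\end{equation}
The integrals converge absolutely because $1+sm>0$.

\emph{Step 1. If $u$ is not constant, then $S(u)$ accumulates at $0$.}
Suppose not. After multiplying by a constant, $u=1$ on $(0,x_0)$ and $u>1$ on $(x_0,\infty)$, where $0<x_0<\infty$. By (\ref{lap}),
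\[
N_c(u;\lambda)-1=e^{-\lambda x_0+o(\lambda)}\qquad\text{as }\lambda\to\infty,\quad c=s,t.
\]
Then (\ref{bal}) gives first $C(u)=1$ and next $\theta=1$, a contradiction.

\emph{Step 2. A positive kernel.}
For $0\le\epsilon\le1$ define $z_\epsilon$ by
\[
\varphi_s(z_\epsilon)=(1-\epsilon)\varphi_s(u)+\epsilon\varphi_s(w).
\]
It is nondecreasing and lies between $u$ and $w$. We claim that
\begin{equation}\label{kernel}
\int_0^1N_s(z_\epsilon;\lambda)^{t-s}\,d\epsilon=\int_{[0,\infty)}e^{-\lambda y}\,\Pi(dy)
\end{equation}
for a positive measure $\Pi$, and that $\supp\Pi=[0,\infty)$ if $u$ is not constant.

Suppose first that $s\le0$. Fix $\epsilon<1$ and write $N(\lambda)=N_s(z_\epsilon;\lambda)$. Let $\mu=d\varphi_s(z_\epsilon)$, a positive measure on $(0,\infty)$ whose support contains $S(u)$. By Tonelli's theorem, $\varphi_s(N(\lambda))-\varphi_s(N(1))=\int(e^{-\lambda x}-e^{-x})\,\mu(dx)$. Differentiating,
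\begin{equation}\label{logder}
-(\log N)'(\lambda)=N(\lambda)^{-s}\int e^{-\lambda x}x\,\mu(dx).
\end{equation}
If $s<0$, then $(N^s)'=|s|\int e^{-\lambda x}x\,\mu(dx)$ is completely monotone. So $N^{-s}$ is completely monotone by Theorem \ref{cm}(iii). This is trivially true for $s=0$ as well.

Let $\tau$ be the measure with Laplace transform $N^{-s}$. By (\ref{logder}), $-(\log N)'$ is the transform of $\tau*(x\mu)$. By Theorem \ref{cm}(iii) again, $N^{t-s}$ is the transform of a positive measure $\Pi_\epsilon$. Differentiating this transform gives
\begin{equation}\label{levy}
y\,\Pi_\epsilon(dy)=(t-s)\,\big(\tau*(x\mu)*\Pi_\epsilon\big)(dy).
\end{equation}
For $\lambda\ge1$ we have $N(\lambda)\ge K^{-1}\lambda^{-m}N_s(u;1)$. So the transforms of $\tau$ and $\Pi_\epsilon$ do not decay exponentially, and both supports contain $0$. By (\ref{levy}), $\supp\Pi_\epsilon$ is stable under adding points of $S(u)$. If $u$ is not constant, Step 1 now gives $\supp\Pi_\epsilon=[0,\infty)$. The map $\epsilon\mapsto\Pi_\epsilon$ is vaguely continuous by Theorem \ref{cm}(ii), and $\Pi=\int_0^1\Pi_\epsilon\,d\epsilon$ has the required properties.

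Suppose next that $s>0$ and $t=rs$ with an integer $r\ge2$. Let $\mu_u$ be the measure on $[0,\infty)$ with $\mu_u[0,x]=u(x)^s$ for $x>0$, and define $\mu_w$ likewise. The transform of $\mu_u$ is $N_s(u;\cdot)^s$. Hence (\ref{kernel}) holds with
\[
\Pi=\int_0^1\big((1-\epsilon)\mu_u+\epsilon\mu_w\big)^{*(r-1)}d\epsilon\ \ge\ \frac1r\,\mu_u^{*(r-1)}.
\]
It remains to show that $S=\supp\mu_u$ is $[0,\infty)$ when $u$ is not constant. The $t$th power of (\ref{bal}) gives $u(x/\theta)^t=C(u)^t\mu_u^{*r}[0,x]$. Hence $\theta S=S+\cdots+S$, with $r$ summands. By Step 1, $S$ contains $0$ and arbitrarily small $x>0$. For each such $x$, induction on $n$ gives
\[
jx\theta^{-n}\in S,\qquad j=0,1,\ldots,r^n.
\]
If $\theta>1$, then $\theta=q/p<(q-1)/(p-1)=r$, and these points become dense in $[0,\infty)$ as $n\to\infty$. If $\theta<1$, fix $\eta>0$ and choose $n$ with $\theta\eta<x\theta^{-n}\le\eta$. As $x\to0$ we have $n\to\infty$, so $S$ comes within $\eta$ of every point of $[0,\infty)$. Since $S$ is closed, the claim follows.

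\emph{Step 3. An identity.}
Both sides of (\ref{lap}), with $c=s$ and $z_\epsilon$ in place of $u$, are affine in $\epsilon$. Differentiate $\varphi_t(N_s(z_\epsilon;\lambda))$ in $\epsilon$ and integrate over $[0,1]$. Suppressing $\lambda$, we get
\[
\varphi_t(N_s(w))-\varphi_t(N_s(u))=\big[\varphi_s(N_s(w))-\varphi_s(N_s(u))\big]\int_0^1N_s(z_\epsilon)^{t-s}\,d\epsilon.
\]
By (\ref{bal}) and (\ref{lap}),
\[
\varphi_t(N_s(u;\lambda))=\lambda\int_0^\infty e^{-\lambda x}\varphi_t\big(u(x/\theta)/C(u)\big)\,dx,
\]
and the same holds for $w$. Divide by $\lambda$ and invert the Laplace transforms. For almost every $x>0$,
\begin{equation}\label{key}
\varphi_t\Big(\frac{w(x)}{C(w)}\Big)-\varphi_t\Big(\frac{u(x)}{C(u)}\Big)
=\int_{[0,\theta x)}\big[\varphi_s(w)-\varphi_s(u)\big](\theta x-y)\,\Pi(dy).
\end{equation}
The right side is nonnegative. So $w/C(w)\ge u/C(u)$ almost everywhere, and hence everywhere by right continuity. Evaluating at $1$ or at $1-$ gives $C(w)\le C(u)$. This proves (i).

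\emph{Step 4. Proof of (ii).}
Let $\Pi_k$ be the measure in (\ref{kernel}) for the pair $(u_k,w_k)$. By dominated convergence, $N_s(u_k;\lambda)\to N_s(u;\lambda)$ and $N_s(w_k;\lambda)\to N_s(w;\lambda)$. So the transforms in (\ref{kernel}) converge, and $\Pi_k\to\Pi$ vaguely.

By right continuity, we can choose $x_k\in(1,1+1/k)$ at which (\ref{key}) holds for $(u_k,w_k)$, and such that $w_k(x_k)/u_k(x_k)\to1$. We have $u_k(x_k)\asymp1$ and $C(u_k)=C(w_k)=C(u)$. So the left side of (\ref{key}) at $x_k$ tends to $0$.

Suppose that $u\ne w$ somewhere in $(0,\theta)$. Then there are continuity points $0<y_1<y_2<\theta$ of both functions with $w(y_1)>u(y_2)$. By monotonicity, there is $\eta>0$ such that $\varphi_s(w_k)-\varphi_s(u_k)\ge\eta$ on $[y_1,y_2]$ for large $k$. Let $I$ be a nonempty open interval with closure in $(\theta-y_2,\theta-y_1)$. The lower limit of the right side of (\ref{key}) at $x_k$ is at least $\eta\Pi(I)$, which is positive by Step 2. This contradiction shows that $u=w$ on $(0,\theta)$.
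\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{compare} for $q=\infty$.}]
Here $\sigma=1$. Put $u(0)=u(0+)$. By (\ref{ZN}), a balanced $u$ satisfies
\[
\Psi(\lambda):=\sup_{x\ge0}\,(\log u(x)-\lambda x)=\log C(u)+\log N_s(u;p\lambda),
\]
where $\log C(u)-J(u)$ depends only on $p$. So $\Psi$ is convex and smooth on $(0,\infty)$.

The supremum is attained, since $u$ is upper semicontinuous and grows at most polynomially. If $x$ attains it at $\lambda$, then $\lambda'\mapsto\Psi(\lambda')+\lambda'x$ is minimal at $\lambda$. So the maximizer is $x(\lambda)=-\Psi'(\lambda)$, which is continuous and nonincreasing. It tends to $0$ as $\lambda\to\infty$, because $\Psi(\lambda)\ge\log u(\epsilon)-\lambda\epsilon$ for every $\epsilon>0$.

Let $x^*=x(0+)\le\infty$. Each $x\in(0,x^*)$ is the maximizer for some $\lambda$. If $x^*<\infty$, then $u(y)e^{-\lambda y}\le u(x^*)$ for all $y$ and $\lambda$, so $u$ is constant on $[x^*,\infty)$. Consequently
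\begin{equation}\label{legendre}
u(x)=C(u)\inf_{\lambda>0}e^{\lambda x}N_s(u;p\lambda),\qquad x>0.
\end{equation}
The infimum is attained for $x<x^*$, and is approached as $\lambda\to0$ for $x\ge x^*$. In particular $\log u$ is concave, so $u$ is continuous. All this applies to $w$ too. Since $N_s(u;\cdot)\le N_s(w;\cdot)$, we get $u/C(u)\le w/C(w)$, which proves (i).

In (ii), continuity gives $u(1)=w(1)$, and we have $C(u)=C(w)$. Suppose that the infimum in (\ref{legendre}) for $w(1)$ is attained at $\lambda$. Then
\[
u(1)\le C(u)e^\lambda N_s(u;p\lambda)\le C(w)e^\lambda N_s(w;p\lambda)=w(1).
\]
Equality throughout forces $u=w$. If the infimum is not attained, then $w$ is constant on $[1,\infty)$. There $w(1)=u(1)\le u\le w$, so $u=w$ on $[1,\infty)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{compare} in the varentropy case.}]
Let $\ell=\log u$, let $\nu_u=d\ell$ on $(0,\infty)$, and put
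\[
Q_u(x)=(\nu_u\otimes\nu_u)\{(y,z):\ \max(y,z)\le x<y+z\}.
\]
We have $\Cov(T,1_{\{T\ge\lambda y\}})=\lambda ye^{-\lambda y}$ and
\[
\Cov(1_{\{T\ge\lambda y\}},1_{\{T\ge\lambda z\}})=\lambda\int_{\max(y,z)}^{y+z}e^{-\lambda x}\,dx.
\]
Integrating against $\nu_u$, we obtain for every $\lambda>0$
\begin{align*}
J(u)&=\Var\big(T-\sigma\ell(T/\lambda)\big)\\
&=1-2\sigma\lambda\int e^{-\lambda x}x\,\nu_u(dx)+\lambda\int_0^\infty e^{-\lambda x}Q_u(x)\,dx.
\end{align*}
By uniqueness of Laplace transforms, $\nu_u$ is absolutely continuous and, almost everywhere,
\begin{equation}\label{volterra}
2\sigma x\ell'(x)=Q_u(x)+1-J(u).
\end{equation}

We show that $\ell$ is continuously differentiable. In the set defining $Q_u(x)$, at least one of $y,z$ exceeds $x/2$. By inclusion and exclusion,
\[
Q_u(x)=2\int_{x/2}^x\big(\ell(x)-\ell(x-y)\big)\ell'(y)\,dy-\big(\ell(x)-\ell(x/2)\big)^2.
\]
Here $0\le\ell(x)-\ell(x-y)\le\log K+m\log(x/(x-y))$. Young's inequality shows that $Q_u$ is locally square integrable on $(0,\infty)$. By (\ref{volterra}), so is $\ell'$. Since $\ell$ is continuous and is square integrable near $0$, the map $x\mapsto1_{(x/2,x)}(\cdot)(\ell(x)-\ell(x-\cdot))$ is continuous into $L^2$. Hence $Q_u$ is continuous. So $\ell\in C^1$ and (\ref{volterra}) holds everywhere. The same is true for $w$.

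Let $\chi=\log w-\log u\ge0$, and suppose that $\chi(x)=0$. Then $\chi'(x)=0$, and $\nu_u(x-y,x]-\nu_w(x-y,x]=\chi(x-y)$ for $0<y<x$. In $Q_u(x)$, replace the two factors $\nu_u$ by $\nu_w$, one at a time. Together with (\ref{volterra}), this gives
\begin{equation}\label{touch}
J(u)-J(w)=Q_u(x)-Q_w(x)=\int_0^x\chi(x-y)\,(\nu_u+\nu_w)(dy)\ge0.
\end{equation}
Taking $x=1$ proves (i).

In (ii), continuity gives $\chi(1)=0$, and we have $J(u)=J(w)$. By (\ref{touch}), $\chi(x)=0$ implies $\chi(x-y)=0$ for all $y\in S(u)$ with $y<x$. If $S(u)$ accumulates at $0$, iteration and continuity give $\chi=0$ on $(0,1]$, as required.

Otherwise $u$ is constant on a maximal interval $(0,x_0]$ with $0<x_0<\infty$. Then $J(u)=1$ by (\ref{volterra}). On $[x_0,2x_0]$, equation (\ref{volterra}) reads $2\sigma x\ell'(x)=(\ell(x)-\ell(x_0))^2$. By uniqueness for this differential equation, $\ell$ is constant on $[x_0,2x_0]$. This contradicts the maximality of $x_0$.
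\end{proof}

\begin{lem}\label{mercer}
Suppose that Theorem \ref{main}(a) holds, respectively that $V(M_n)$ has a finite limit. Then $U$ is regularly varying at $0$ with an index $\kappa\in[0,m]$, where $m$ is as in Lemma \ref{bound}.
\end{lem}

\begin{proof}
Call the limit $\Delta$. In the definition of $\Omega$ we may replace $x_k$ by $1/\lfloor1/x_k\rfloor$, by monotonicity. So Lemma \ref{cont} and (\ref{HZ}) give $J(u)=\Delta$ for all $u\in\Omega$. Since $\Omega$ is invariant under dilations, all its elements are balanced.

Fix $h>1$. Let $h^{\kappa_-}$ and $h^{\kappa_+}$ be the infimum and supremum of $u(h)/u(1)$ over $u\in\Omega$. By dilation invariance,
\begin{equation}\label{slide}
h^{\kappa_-}u(x)\le u(hx)\le h^{\kappa_+}u(x),\qquad u\in\Omega,\ x>0.
\end{equation}
Choose $z_k\in\Omega$ with $z_k(1)=1$, $z_k(h)\to h^{\kappa_+}$ and $z_k\to z_+\in\Omega$. Apply Lemma \ref{compare}(ii) with $u_k=z_k(h\,\cdot)$ and $w_k=h^{\kappa_+}z_k$. For the infimum, argue in the same way with $u_k=h^{\kappa_-}z_k$ and $w_k=z_k(h\,\cdot)$. We obtain $z_+,z_-\in\Omega$ such that
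\begin{equation}\label{exact}
z_\pm(hx)=h^{\kappa_\pm}z_\pm(x)\qquad\text{for all small $x$ or for all large $x$.}
\end{equation}
Since $z_\pm\in\K$, iteration gives $0\le\kappa_-\le\kappa_+\le m$.

Suppose that $\kappa_-<\kappa<\kappa_+$, and put $\psi(y)=\log U(e^y)-\kappa y$. By (\ref{potter}),
\begin{equation}\label{lip}
|\psi(y)-\psi(y')|\le\log K+m|y-y'|.
\end{equation}
By (\ref{exact}), $z_+(x)/x^\kappa$ rises by arbitrarily large factors between suitable continuity points, and $z_-(x)/x^\kappa$ falls by arbitrarily large factors. As $z_\pm\in\Omega$, the function $\psi$ has arbitrarily large rises and falls in every neighbourhood of $-\infty$. So for each large integer $j$ there are $y_1<y_2<y_3<y_4<-j$ with
\[
\psi(y_2)-\psi(y_1)\ge j,\qquad\psi(y_3)-\psi(y_4)\ge j.
\]
Choose $\eta_j\in[y_1,y_4]$ at which $\psi$ is within $1/j$ of its supremum over this interval. Then $\psi(\eta_j)$ exceeds both $\psi(y_1)$ and $\psi(y_4)$ by at least $j-1$. By (\ref{lip}), the distances from $\eta_j$ to $y_1$ and to $y_4$ tend to infinity.

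A subsequential limit $u\in\Omega$ of $U(e^{\eta_j}\,\cdot)/U(e^{\eta_j})$ therefore satisfies $u(x)\le x^\kappa$ for all $x$. By monotonicity $u(1)\ge1$, so $u(1)=1$. Lemma \ref{compare}(i) gives $J(x^\kappa)\le\Delta$.

Now place the fall to the left of the rise, and use the infimum of $\psi$. This produces $w\in\Omega$ with $w(x)\ge x^\kappa$ for all $x$ and $w(1-)=1$. Lemma \ref{compare}(i) gives $\Delta\le J(x^\kappa)$.

Thus $J(x^\kappa)=\Delta$ for all $\kappa\in(\kappa_-,\kappa_+)$. But $J(x^\kappa)$ equals $H_p(G_\gamma)-H_q(G_\gamma)$, respectively $V(G_\gamma)$, with $1+\gamma=\sigma\kappa$. By Lemma \ref{gev}, this is not constant on any interval. Hence $\kappa_-=\kappa_+$.

By (\ref{slide}), $u(hx)/u(x)$ now depends only on $h$, and not on $x$ or on $u\in\Omega$. As a function of $h>1$ it is multiplicative and monotone, so it equals $h^\kappa$ for one $\kappa\in[0,m]$. Thus $\Omega$ consists of the multiples of $x^\kappa$. Every subsequential limit of $U(x_k\,\cdot)/U(x_k)$ is then $x^\kappa$ itself, which is the assertion.
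\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}.}]
Assume (a). By Lemmas \ref{mercer} and \ref{local}, $F\in\D(G_\gamma)$ with $1+\gamma=\sigma\kappa$ and $0\le\kappa\le m$. Then $1+s\kappa>0$. Also $1+t\kappa>0$ if $q<\infty$, and $\gamma\ge-1$ if $q=\infty$. By Lemma \ref{gev}, $H_p(G_\gamma)$ and $H_q(G_\gamma)$ are finite. This proves (b).

Assume (b). By Lemma \ref{local}, $U$ is regularly varying with index $\kappa=\sigma(1+\gamma)\ge0$, and the densities converge with $a_n=1/(nv(1/n))$. By Lemma \ref{gev}, $1+s\kappa>0$. So Theorem \ref{rv} gives (\ref{potter}) for $m$ slightly larger than $\kappa$. Apply Lemma \ref{cont}(i) with $d_n=U(1/n)$ and $u(x)=x^\kappa$. For $\beta=p,q$,
\[
H_\beta(g_n)=-\log\frac{\norm{Z_n}_{\beta-1}}{v(1/n)}\to-\log\norm{T^{1+\gamma}e^{-T}}_{\beta-1}=H_\beta(G_\gamma).
\]
This proves (c).

Finally, by (\ref{affine}), (c) implies (a) and the formula for $a_n$. The sequence $a_n$ is regularly varying with index $\gamma$, so $\log a_n/\log n\to\gamma$. This gives the formula for $\gamma$.
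\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{var}.}]
If $V(M_n)$ has a finite limit, Lemmas \ref{mercer} and \ref{local} give $F\in\D(G_\gamma)$ and the convergence of densities. Conversely, let $F\in\D(G_\gamma)$ and let $V(M_n)<\infty$ for some $n$. Lemma \ref{local} and Theorem \ref{rv} give (\ref{potter}). By Lemma \ref{cont}(ii), $V(M_n)\to V(G_\gamma)$, which is computed in Lemma \ref{gev}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{sharp}.}]
Let $I=[1-\epsilon,1+\epsilon]$. Let $\mathcal F$ consist of the functions $1$, $\log z$, $\log^2z$ and $z^{\beta-1}$ for finite $\beta\in B$. The function $1/z$ is not in their linear span on $I$. Let $\pi_0$ be the uniform density on $I$. Add to it a small multiple of the component of $1/z$ orthogonal to $\mathcal F$ in $L^2(I)$. This gives a positive probability density $\pi_1$ on $I$ such that
\[
\int_I\phi\,\pi_0\,dz=\int_I\phi\,\pi_1\,dz\quad(\phi\in\mathcal F),
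\]
while the two numbers $c_i=\int_Iz^{-1}\pi_i(z)\,dz$, $i=0,1$, are different.

Let $\xi_i:[0,1)\to I$ be the quantile function of $\pi_i$, extended to $\Real$ with period $1$. For $j\in\mathbb Z$ and $2^{-j-1}<x\le2^{-j}$, put $\xi(x)=\xi_i(1/x)$, where $i\equiv j\pmod 2$. Define
\[
v(x)=(1-e^{-x})\xi(x),\qquad R(x)=\int_x^\infty\frac{e^{-z}}{v(z)}\,dz,\qquad F(R(x))=e^{-x}.
\]
The map $R$ is a decreasing, locally bi-Lipschitz bijection of $(0,\infty)$. So $F$ is a df with density $f(R(x))=v(x)$, and $f/(1-F)$ takes its values in $I$.

For a bounded measurable function $P$ of period $1$, the Riemann--Lebesgue lemma gives $\int_a^bP(n/x)\,dx\to(b-a)\int_0^1P$. The convergence is uniform for $a,b$ in a compact subset of $(0,\infty)$. On such a set, the index $i$ belonging to $x/n$ changes a bounded number of times. Hence, for $\phi\in\mathcal F$, the functions $x\mapsto\phi(\xi(x/n))$ converge weak$^*$ in $L^\infty(0,\infty)$ to the constant $\int_I\phi\,\pi_0\,dz$.

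Now $nZ_n=W_n\,\xi(T/n)$, where $W_n=n(1-e^{-T/n})e^{-(1-1/n)T}$. We have $W_n\to W=Te^{-T}$, and $(1-e^{-T})e^{-T}\le W_n\le Te^{-T/2}$ for $n\ge2$. So $W_n^c\to W^c$ in $L^1$ for $-1<c<\infty$, and $\log W_n\to\log W$ in $L^2$.

It follows that $E(nZ_n)^{\beta-1}$ has a finite positive limit for finite $\beta\in B$, and that the first two moments of $\log(nZ_n)$ converge. Also $\norm{nZ_n}_\infty\to(1+\epsilon)/e$, because $\xi(\cdot/n)$ has essential supremum $1+\epsilon$ on any fixed interval for large $n$. By (\ref{HZ}), all the stated limits exist and are finite.

On the other hand, $R(2^{-j-1})-R(2^{-j})\to c_i\log2$ as $j\to\infty$ with $j\equiv i\pmod2$. So along $n=2^j$ the ratio
\[
\frac{R(1/(4n))-R(1/(2n))}{R(1/(2n))-R(1/n)}
\]
has the two distinct limit points $c_1/c_0$ and $c_0/c_1$. If $F$ were in $\D(G_\gamma)$, this ratio would tend to $2^\gamma$ by (\ref{quant}).
\end{proof}

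\appendix
\section{}
For the three classical types, the entropies of finite order appear in Ravi and Saeb (2014) and Saeb (2014). We need them as functions of $\gamma$.

\begin{lem}\label{gev}
Put $\rho=1+\gamma$.
\begin{itemize}
\item[(i)] For $\beta\ne1,\infty$, $H_\beta(G_\gamma)$ is finite if and only if $1+\rho(\beta-1)>0$, and then
\[
H_\beta(G_\gamma)=\frac1{1-\beta}\log\frac{\Gamma(1+\rho(\beta-1))}{\beta^{1+\rho(\beta-1)}}.
\]
\item[(ii)] $H_1(G_\gamma)=1-\rho\Gamma'(1)$ and $V(G_\gamma)=1-2\rho+\pi^2\rho^2/6$.
\item[(iii)] $H_\infty(G_\gamma)$ is finite if and only if $\rho\ge0$, and then equals $\rho-\rho\log\rho$.
\item[(iv)] Neither $V(G_\gamma)$ nor $H_p(G_\gamma)-H_q(G_\gamma)$, $p<q$, is constant on a nondegenerate interval of values of $\gamma$ on which it is finite.
\end{itemize}
\end{lem}

\begin{proof}
The rv $Y=G_\gamma^\leftarrow(e^{-T})$ has df $G_\gamma$, and $G_\gamma'(Y)=T^\rho e^{-T}$. Part (i) follows from
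\[
E(T^\rho e^{-T})^{\beta-1}=\int_0^\infty x^{\rho(\beta-1)}e^{-\beta x}\,dx.
\]
Part (ii) follows from $E\log T=\Gamma'(1)$, $\Var\log T=\pi^2/6$ and $\Cov(T,\log T)=1$. For (iii), maximize $x^\rho e^{-x}$.

In (iv), the claim for $V$ is clear. For $q<\infty$, the difference is finite exactly on an open interval of values of $\rho$ containing $0$. It is real analytic there, with derivative $\log(p/q)\ne0$ at $\rho=0$. For $q=\infty$, it is finite on an interval with left endpoint $0$ and is real analytic in the interior. Its derivative tends to $-\infty$ as $\rho\downarrow0$. In both cases it is a nonconstant analytic function.
\end{proof}

\section{}
\begin{thm}\label{inverse}(Section 0.2, Resnick (1987))
A sequence of dfs $F_n$ converges weakly to a df $G$ if and only if $F_n^\leftarrow\to G^\leftarrow$ at every continuity point of $G^\leftarrow$ in $(0,1)$.
\end{thm}

\begin{thm}\label{rv}(Propositions 0.5 and 0.8, Resnick (1987))
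Let $U$ be positive and nondecreasing on $(0,\delta]$. Suppose that $U$ is regularly varying at $0$ with index $\kappa$, that is, $U(xy)/U(x)\to y^\kappa$ as $x\downarrow0$ for each $y>0$. Then the convergence is locally uniform in $y$. For each $m>\kappa$ there is $K$ such that $U(y)/U(x)\le K(y/x)^m$ for $0<x\le y\le\delta$.
\end{thm}

\begin{thm}\label{cm}(Sections XIII.1 and XIII.4, Feller (1971))
\begin{itemize}
\item[(i)] A function on $(0,\infty)$ is completely monotone if and only if it is the Laplace transform of a positive measure on $[0,\infty)$. The measure is unique.
\item[(ii)] If the transforms of positive measures $\Pi_k$ converge on $(0,\infty)$ to the finite transform of $\Pi$, then $\Pi_k\to\Pi$ vaguely.
\item[(iii)] If $\psi'$ is completely monotone on $(0,\infty)$, then so is $e^{-\psi}$. If also $\psi>0$, then so is $1/\psi$.
\end{itemize}
\end{thm}

\end{document}
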